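# Exact conditions for weak and strong consistency of extreme value estimators in $C[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ i.i.d. processes in $C[0,1]$ whose marginals satisfy the extreme-value condition uniformly. No max-stable limit is assumed. We prove that the location estimators based on $\lfloor kx\rfloor$ upper order statistics are uniformly consistent for every $x>0$ if and only if the ranks satisfy an entropy condition. A further condition on the largest observations gives consistency of the Hill, moment and scale estimators. When the index function is positive, both conditions are necessary. For an arbitrary continuous Gaussian copula they become explicit lower bounds on $k$. In the domain of attraction of a max-stable process, and for regular sequences $k$ growing fast enough, all estimators of de Haan and Lin (2003) converge almost surely. The growth condition for the marginal estimators is exact when the index function has no zero.

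*AMS subject classifications.* 60G70, 62G32, 60G15, 60F15.

*Key words and phrases.* Extreme values, uniform consistency, random entropy, Gaussian processes.

## 1. Introduction

De Haan and Lin (2003) studied i.i.d. processes in the domain of attraction of a max-stable process in $C[0,1]$. They proved weak consistency of estimators of the extreme-value index, the location and scale functions, and the exponent measure. Einmahl and Lin (2006) obtained asymptotic normality by adding a second-order condition and a bound on the oscillations of high paths. Einmahl and Segers (2021) treated tail copulas under a related bound, and Drees, de Haan and Turkman (2018) treated discretely observed paths.

The hypotheses of these papers exclude nontrivial Gaussian processes, whose values at different points are asymptotically independent [Sibuya (1960)]. Yet index, location and scale are marginal quantities, and one may ask what their uniform estimation really requires of the dependence. Theorem 2.1 replaces the domain of attraction by two conditions, which are necessary and sufficient when the index has no zero. Theorem 2.3 strengthens weak to strong consistency. Theorem 2.4 makes the conditions explicit for every continuous Gaussian copula.

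In one dimension the threshold $k/\log\log n\to\infty$ for strong consistency goes back to Kiefer (1972) for order statistics and to Deheuvels, Haeusler and Mason (1988) for the Hill estimator. Dekkers, Einmahl and de Haan (1989) proved strong consistency of the moment estimator when $k$ exceeds a power of $\log n$. Chen and Zhou (2024) treat the maximal error of $p$ Hill estimators under second-order conditions, with $k$ exceeding a power of $\log p$. Our entropy criterion, and the use of symmetrization and Sudakov minoration to prove it, adapt to rare events the ideas of Vapnik and Chervonenkis (1971) and Giné and Zinn (1984). Bartl and Mendelson (2023) give uniform bounds for empirical distribution functions of Gaussian marginals in terms of a chaining functional. The combination of covering numbers and local widths in Theorem 2.4 resembles the one found by Mourtada (2023) for the Wills functional.

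We now describe the setting. Let $\xi_1,\xi_2,\dots$ be i.i.d. in $C[0,1]$. The distribution function $F_t$ of $\xi_1(t)$ is continuous and strictly increasing on its support, and $U_t(s):=F_t^{\leftarrow}(1-1/s)$. The processes $\zeta_i(t):=1/\{1-F_t(\xi_i(t))\}$ are assumed finite for all $t$. They are then continuous, have standard Pareto marginals and satisfy $\xi_i(t)=U_t(\zeta_i(t))$. The following marginal condition is in force throughout.

**(M)** For some $s_0$, $U_t(s_0)>0$ for all $t$. There are $\gamma\in C[0,1]$ and $a_t(s)>0$ such that, as $s\to\infty$,
$$\frac{U_t(sx)-U_t(s)}{a_t(s)}\to\frac{x^{\gamma(t)}-1}{\gamma(t)},\qquad \frac{a_t(sx)}{a_t(s)}\to x^{\gamma(t)},$$
uniformly in $t$ and locally uniformly in $x>0$.

Write $\gamma^+=\gamma\vee0$, $\gamma^-=\gamma\wedge0$ and
$$q_t(s)=\frac{a_t(s)}{U_t(s)},\qquad V_{s,t}(x)=\frac{\log U_t(sx)-\log U_t(s)}{q_t(s)},\qquad \theta(s)=sP\{\|\zeta_1\|_\infty>s\}.$$
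We use these facts from de Haan and Lin (2001) and (2003, Proposition 1.1 and Lemma 3.4).

**Proposition 1.1.** (i) *Suppose that $\xi_1$ is in the domain of attraction of a max-stable process in $C[0,1]$ and $P\{\inf_t\xi_1(t)>0\}>0$. Then* (M) *holds, and $sP\{\zeta_1/s\in\cdot\}$ converges weakly on each set $\{\|f\|_\infty\ge c\}$, $c>0$, to a measure $\nu$ that is homogeneous of order $-1$. In particular, $\theta$ is bounded.*

(ii) *Under* (M), *$q_t(s)\to\gamma^+(t)$ uniformly in $t$. For every $\delta>0$, all $t$, and $s$ and $sx$ large enough,*
$$\Big|V_{s,t}(x)-\frac{x^{\gamma^-(t)}-1}{\gamma^-(t)}\Big|\le\delta\big(1+x^{\gamma^-(t)}e^{\delta|\log x|}\big).$$

The local boundedness of $U$, $a$ and $1/a$ needed in (ii) follows, for large $s$, from (M) and the continuity of $U_t(s)$.

The idea behind our criterion is the following. At a fixed $t$, the $k$ largest observations give a deviation of fixed size with probability about $e^{-ck}$. Uniform consistency should therefore hold when, as $t$ varies, only $e^{o(k)}$ essentially different groups of observations occupy the top positions. The few very largest observations have to be controlled separately.

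When $\gamma$ has a zero, our conditions for the index and scale estimators are only shown to be sufficient. For the exponent measure we keep the domain of attraction, which defines it.

## 2. Results

Let $k=k(n)$ be intermediate, that is, $k\to\infty$ and $k/n\to0$, and put $s=n/k$. With $\xi_{1,n}(t)\le\dots\le\xi_{n,n}(t)$ the order statistics, define
$$M_n^{(j)}(t)=\frac1k\sum_{i=0}^{k-1}\{\log\xi_{n-i,n}(t)-\log\xi_{n-k,n}(t)\}^j,\qquad j=1,2.$$
The estimators are
$$\hat\gamma^+=M_n^{(1)},\qquad \hat\gamma^-=1-\tfrac12\{1-(M_n^{(1)})^2/M_n^{(2)}\}^{-1},\qquad \hat\gamma=\hat\gamma^++\hat\gamma^-,$$
$$\hat U=\xi_{n-k,n},\qquad \hat a=\hat U\hat\gamma^+(1-\hat\gamma^-).$$
An undefined estimator is given infinite error. The marginal assertions of de Haan and Lin (2003, Theorem 2.1) are that, in probability,
$$\sup_t|\hat\gamma^+(t)-\gamma^+(t)|\to0,\tag{2.1}$$
$$\sup_t|\hat\gamma^-(t)-\gamma^-(t)|\to0,\tag{2.2}$$
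$$\sup_t|\hat\gamma(t)-\gamma(t)|\to0,\tag{2.3}$$
$$\sup_t|\hat U(t)-U_t(s)|/a_t(s)\to0,\tag{2.4}$$
$$\sup_t|\hat a(t)/a_t(s)-1|\to0.\tag{2.5}$$
We say that such a relation holds *at scale $k$* if it holds with $k$ replaced by $\lfloor kx\rfloor$ for every fixed $x>0$.

Let $\mathbb T$ be the set of rationals in $[0,1]$. Almost surely there are no ties at any $t\in\mathbb T$. Let $B_t(m)\subset\{1,\dots,n\}$ consist of the indices of the $m$ largest values $\xi_i(t)$. Let $\Pi_n(x,\varepsilon)$ be the largest number of sets $B_t(\lfloor kx\rfloor)$, $t\in\mathbb T$, whose pairwise symmetric differences all have more than $\varepsilon k$ elements. The first condition involves only the ranks.

**(H)** $\log\Pi_n(x,\varepsilon)=o_P(k)$ for all $x,\varepsilon>0$.

For example, suppose that two independent paths meet at a number of points with finite mean. Then there are $O_P(n^2)$ different orderings, and (H) holds whenever $k/\log n\to\infty$.

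Next put $X_i=\zeta_i/s$ and, for a weight $W$ and $L\ge e$,
$$\Lambda_n(W,L)=\sup_t\frac1k\sum_{i=1}^nW(X_i(t))\,I\{X_i(t)>L\}.$$

**(E$_W$)** $\lim_{L\to\infty}\limsup_nP\{\Lambda_n(W,L)>\varepsilon\}=0$ for all $\varepsilon>0$.

We use the weights $\log x$ and
$$W_\gamma(x)=\begin{cases}1,&\max\gamma<0,\\ \log^2x,&\min\gamma>0,\\ x^\delta\ \text{for some }\delta>0,&\gamma\text{ has a zero}.\end{cases}$$

**Theorem 2.1.** *Assume* (M). *For convergence in probability:*

(i) *Relation* (2.4) *holds at scale $k$ if and only if* (H) *holds.*

(ii) *Conditions* (H) *and* (E$_{\log}$) *imply* (2.1) *at scale $k$. If $\min\gamma>0$, the converse is true.*

(iii) *Conditions* (H) *and* (E$_{W_\gamma}$) *imply* (2.1)–(2.5) *at scale $k$. If $\gamma$ has no zero, the converse is true. If $\max\gamma<0$, then* (E$_{W_\gamma}$) *follows from* (H).

The theorem of de Haan and Lin concerns all intermediate sequences. For positive $\gamma$, its marginal part has the following exact hypothesis.

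**Corollary 2.2.** *Assume* (M). *If $\theta$ is bounded and* (H) *holds for every intermediate $k$, then* (2.1)–(2.5) *hold in probability for every intermediate $k$. If $\min\gamma>0$, the converse is true.*

The estimators of $\nu$ are $\hat\nu^{(l)}=k^{-1}\sum_i\delta_{\hat X_i^{(l)}}$, $l=1,2$, where
$$\hat X_i^{(1)}(t)=\Big\{1+\hat\gamma(t)\frac{\xi_i(t)-\hat U(t)}{\hat a(t)}\Big\}_+^{1/\hat\gamma(t)},\qquad \hat X_i^{(2)}(t)=\frac{k}{\#\{j\le n:\xi_j(t)>\xi_i(t)\}}.$$
De Haan and Lin also truncate the fraction in $\hat X_i^{(1)}$ from below, which does not affect the proof. These paths can be discontinuous or infinite, so we specify the mode of convergence. We write $\hat\nu^{(l)}\to\nu$ if $\int\varphi\,d\hat\nu^{(l)}\to\int\varphi\,d\nu$ for every bounded $\varphi$ that vanishes for small $\|f\|_\infty$ and is Lipschitz in the supremum norm on bounded paths. For measures on $C[0,1]$ this is weak convergence on every set $\{\|f\|_\infty\ge c\}$.

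**Theorem 2.3.** *Assume* (M). *Let $k$ be nondecreasing, with $k(2n)=O(k(n))$.*

(i) *Relation* (2.4) *holds a.s. at scale $k$ if and only if* (H) *holds and $k/\log\log n\to\infty$.*

(ii) *Suppose that* (H) *holds and $\theta$ is bounded. Then* (2.1) *holds a.s. if $k/\log\log n\to\infty$. Relations* (2.1)–(2.5) *all hold a.s. at scale $k$*

- *if and only if $k/\log\log n\to\infty$, when $\max\gamma<0$;*
- *if and only if $k/(\log\log n)^2\to\infty$, when $\min\gamma>0$;*
- *if $k\ge(\log n)^\beta$ eventually for some $\beta>0$, when $\gamma$ has a zero.*

(iii) *Under the hypotheses of Proposition* 1.1(i), *condition* (H) *holds and $\theta$ is bounded. Moreover, $\hat\nu^{(2)}\to\nu$ a.s. if $k/\log\log n\to\infty$, and $\hat\nu^{(1)}\to\nu$ a.s. under the applicable growth condition listed in* (ii).

Finally, let $\zeta_i=1/\bar\Phi(G_i)$. Here $\bar\Phi$ is the standard normal survival function, and the $G_i$ are copies of a continuous centered Gaussian process $G$ with unit variance. Let $d(t,t')=\|G(t)-G(t')\|_2$, and let $\mathcal N(r)$ be the least number of closed $d$-balls of radius $r$ covering $[0,1]$. With $\lambda=\sqrt{2\log n}$, put
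$$w(r)=\sup_{t_0}E\sup_{d(t,t_0)\le r}G(t),$$
$$\Gamma_n=\log\mathcal N(1/\lambda)+\lambda^2w(1/\lambda)^2,\qquad K_n=\inf_{r>0}\{\log\mathcal N(r)+\lambda w(r)+\lambda^2r^2\}.$$

**Theorem 2.4.** *Assume* (M) *and a Gaussian copula as above. For convergence in probability:*

(i) *Relation* (2.4) *holds at scale $k$ if and only if $\Gamma_n=o(k)$. This condition implies* (2.1) *at scale $k$, and is necessary for it when $\min\gamma>0$.*

(ii) *Relations* (2.1)–(2.5) *all hold at scale $k$*

- *if and only if $\Gamma_n=o(k)$, when $\max\gamma<0$;*
- *if and only if $K_n=o(\sqrt k)$, when $\min\gamma>0$;*
- *if $K_n=O(\log k)$, when $\gamma$ has a zero.*

**Remark 2.5.** Continuity of $G$ gives $w(r)\to0$ and $r^2\log\mathcal N(r)\to0$ as $r\to0$ [Ledoux and Talagrand (1991), Sections 3.3 and 12.1]. Taking $r$ to be a small multiple of $\lambda^{-1/2}$ in $K_n$, we get
$$\Gamma_n=o(\log n),\qquad K_n=o(\sqrt{\log n}).\tag{2.6}$$
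Thus, for *every* continuous Gaussian copula, $k\ge c\log n$ suffices for (2.1)–(2.5) if $\gamma$ has no zero. For arbitrary $\gamma$, $\log k\ge c\sqrt{\log n}$ suffices.

Suppose that $d(t,t')\asymp|t-t'|^\alpha$, as for the Ornstein–Uhlenbeck process. Then $\log\mathcal N(r)\asymp\log(1/r)$, and $w(r)=O(r)$ by Dudley's bound. Hence $\Gamma_n\asymp K_n\asymp\log\log n$. For positive $\gamma$, the Hill estimator is then consistent at scale $k$ exactly when $k/\log\log n\to\infty$. All five relations hold at scale $k$ exactly when $k/(\log\log n)^2\to\infty$.

## 3. Proofs

We begin with several lemmas. They apply to any sequence of pairs $(n,k)$ with $k\to\infty$ and $k/n\to0$. Constants $c,C>0$ do not depend on $n$ or $t$, and "w.h.p." means with probability tending to one. The $\sigma_i$ are i.i.d. symmetric signs, independent of the data.

Put $X_{(i)}(t)=\zeta_{n-i,n}(t)/s$ and $N_t(y)=\#\{i\le n:X_i(t)>1/y\}$. For fixed $t$, $N_t(y)$ is binomial with mean $ky$. The central property is
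$$\sup_t|N_t(y)/k-y|\to0\quad\text{for every }y>0.\tag{Q}$$
Lemmas 3.1 and 3.2 hold both in probability and almost surely. In the latter case (E$_W$) means $\lim_L\limsup_n\Lambda_n(W,L)=0$ a.s.

**Lemma 3.1.** *The following are equivalent:* (Q); (Q) *with $t$ restricted to $\mathbb T$; $\sup_t|xX_{(\lfloor kx\rfloor)}(t)-1|\to0$ for every $x>0$; and* (2.4) *at scale $k$. The convergence is then locally uniform in $x$ and $y$.*

*Proof.* We have $X_{(m)}(t)>1/y$ exactly when $N_t(y)>m$. Also $X_{(m)}$ is continuous in $t$ and monotone in $m$. This gives the first two equivalences and the local uniformity. The last equivalence follows from (M), the monotonicity of $U_t$ and the identity $\xi_{n-m,n}(t)=U_t(sX_{(m)}(t))$. □

**Lemma 3.2.** *Assume* (Q). *Then* (E$_{\log}$) *implies* (2.1) *at scale $k$, and* (E$_{W_\gamma}$) *implies* (2.1)–(2.5) *at scale $k$. If $\min\gamma>0$, then* (2.1) *implies* (E$_{\log}$), *and* (2.1)–(2.2) *imply* (E$_{\log^2}$).

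*Proof.* Both (Q) and (E$_W$) pass from $k$ to $\lfloor kx\rfloor$, so it is enough to treat $k$ itself. Write $V=V_{s,t}$ and $q=q_t(s)$, and let $x\ge e$.

By Proposition 1.1(ii), $V(x)^2\le Cx^\delta$ for any fixed $\delta>0$, and $V(x)\le C$ if $\max\gamma<0$. Also $\log U_t(2s)-\log U_t(s)\to\gamma^+(t)\log2$ uniformly. Summing over doublings gives $qV(x)\le C\log x$ in general, and $c\log x\le V(x)\le C\log x$ if $\min\gamma>0$. In all cases $V^2\le CW_\gamma$ on $[e,\infty)$.

Now
$$M_n^{(j)}/q^j=\frac1k\sum_{i<k}\{V(X_{(i)})-V(X_{(k)})\}^j,\tag{3.1}$$
and $V(X_{(k)})\to0$ uniformly. Fix $\eta\in(0,1/2)$. By Lemma 3.1 the terms with $i\ge\eta k$ contribute
$$\int_\eta^1\Big(\frac{x^{-\gamma^-}-1}{\gamma^-}\Big)^jdx+o(1)$$
uniformly in $t$. The other terms contribute at most $C\{\eta W_\gamma(L)+\Lambda_n(W_\gamma,L)\}+o(1)$. Let $n\to\infty$, then $\eta\to0$, then $L\to\infty$. Under (E$_{W_\gamma}$) we obtain, uniformly in $t$,
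$$\frac{M_n^{(1)}}q\to\frac1{1-\gamma^-},\qquad \frac{M_n^{(2)}}{q^2}\to\frac2{(1-\gamma^-)(1-2\gamma^-)}.$$
Since $q\to\gamma^+$ and $\hat U/U_t(s)\to1$, relations (2.1)–(2.5) follow.

For (2.1) alone, multiply (3.1) with $j=1$ by $q$. The terms with $i<\eta k$ then contribute at most $C\{\eta\log L+\Lambda_n(\log,L)\}+o(1)$, and the same passage to the limit applies.

Conversely, let $\min\gamma>0$. The hypotheses give $M_n^{(j)}/q^j\to j!$ uniformly, for $j=1$ and for $j=1,2$, respectively. So the terms of (3.1) with $i<\eta k$ contribute $\int_0^\eta\log^j(1/x)\,dx+o(1)$. By (Q) they eventually include all $i$ with $X_{(i)}>2/\eta$, and each such term is at least $c\log^jX_{(i)}$. Letting $\eta\to0$ gives (E$_{\log^j}$). □

For fixed $y$ define
$$Z_m=\sup_{t\in\mathbb T}\Big|\sum_{i\le m}\big(I\{\zeta_i(t)>s/y\}-y/s\big)\Big|.$$

**Lemma 3.3.** *Property* (Q) *holds in probability if and only if $EZ_n=o(k)$ for every $y$. In that case, for every $y$ and $\varepsilon>0$ there is a $c>0$ such that, for large $n$,*
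$$P\Big\{\max_{m\le2n}Z_m>\varepsilon k\Big\}\le e^{-ck}.$$
*Moreover,* (Q) *in probability for $(2n,2k)$ implies the same for $(n,k)$.*

*Proof.* With $v_m=my/s+2EZ_m$, the variance bound and Bousquet's inequality for bounded empirical processes give
$$\operatorname{Var}Z_m\le v_m,\qquad P\{Z_m\ge EZ_m+z\}\le\exp\{-z^2/(2v_m+2z/3)\};$$
see Boucheron, Lugosi and Massart (2013), Theorems 11.10 and 12.5. If $EZ_n\ge ck$ along a subsequence, Chebyshev's inequality gives $Z_n\ge ck/2$ w.h.p., so (Q) fails. The reverse implication is Markov's inequality.

The sequence $EZ_m$ is subadditive, and it is nondecreasing by Jensen's inequality. Hence $EZ_m\le2EZ_n$ for $m\le2n$. The exponential bound now follows from Etemadi's inequality
$$P\Big\{\max_{m\le 2n}Z_m\ge3z\Big\}\le3\max_{m\le 2n}P\{Z_m\ge z\}.$$
The last assertion follows from $EZ_n\le EZ_{2n}$, since both pairs have the same $s$. □

**Lemma 3.4.** *Fix $c,\varepsilon,M>0$. Let $\mathcal F\subset\{-1,0,1\}^n$ have at least $e^{ck}$ members. Suppose that each has at most $Mk$ nonzero coordinates and that any two differ in more than $\varepsilon k$ coordinates. Then there is a $c'>0$ such that $\max_{f\in\mathcal F}|\sum_i\sigma_if_i|\ge c'k$ w.h.p., uniformly over such families.*

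*Proof.* Sudakov minoration for Bernoulli processes [Talagrand (2014), Section 5.3] states the following. For $m$ vectors with coordinates bounded by 1 and Euclidean distances at least $a$, the expected maximum of $\sum_i\sigma_if_i$ is at least a universal constant times $\min(a\sqrt{\log m},a^2)$. Here this is of order $k$. By the Efron–Stein inequality the variance of the maximum is at most $4Mk$. Chebyshev's inequality completes the proof. □

**Lemma 3.5.** *Property* (Q) *holds in probability if and only if* (H) *holds.*

*Proof.* Assume (Q), and put $A_t=\{i:X_i(t)>1/x\}$. The sets $A_t$ and $B_t(\lfloor kx\rfloor)$ are nested, so they differ in $o_P(k)$ elements, uniformly in $t\in\mathbb T$. Symmetrization [Ledoux and Talagrand (1991), Lemma 6.3] and Lemma 3.3, with $y=x$, give
$$E\sup_{t\in\mathbb T}\Big|\sum_{i\in A_t}\sigma_i\Big|\le2EZ_n+\frac xs\,E\Big|\sum_{i\le n}\sigma_i\Big|=o(k).$$
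Hence the sums of signs over the sets $B_t(\lfloor kx\rfloor)$ are $o_P(k)$ uniformly. Lemma 3.4, applied conditionally on the data, shows that $P\{\Pi_n(x,\varepsilon)\ge e^{ck}\}\to0$ for every $c>0$.

Now assume (H) and fix $y$. We claim that
$$\Delta:=\sup_{t\in\mathbb T}\max_{m\le2yk}\Big|\sum_{i\in B_t(m)}\sigma_i\Big|=o_P(k).\tag{3.2}$$
Take maximal $\varepsilon k$-separated families at the finitely many levels $x=\varepsilon,2\varepsilon,\dots$ up to $2y+\varepsilon$. Every $B_t(m)$ in (3.2) is within $2\varepsilon k+1$ elements of a member of one of them. There are $e^{o_P(k)}$ members. By Hoeffding's inequality, w.h.p. all their sums of signs are at most $\varepsilon k$ in absolute value. This proves (3.2).

Split $N_t(y)=N_t^++N_t^-$ according to the signs $\sigma_i$. If $N_t(y)\le2yk$, then $|N_t^+-N_t^-|\le\Delta$. Otherwise both $N_t^\pm$ are at least $(\lfloor2yk\rfloor-\Delta)/2$.

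Consider the event that $|N_t^+-ky/2|>\varepsilon k$ for some $t\in\mathbb T$, and let $\tau$ be the first such $t$ in a fixed enumeration. Given the signs and the observations with positive sign, $N_\tau^-$ is binomial, so $N_\tau^-=ky/2+o_P(k)$. This is incompatible with both alternatives above, and the event therefore has probability tending to zero. The same argument applies to $N^-$, and (Q) follows. □

The next lemma is needed because the Hill estimator sees only ratios of order statistics and not their level.

**Lemma 3.6.** *If $\min\gamma>0$ and* (2.1) *holds in probability at scale $k$, then* (Q) *holds in probability.*

*Proof.* Put $\ell_i=\log\xi_{n-i,n}(t)$. The Hill estimator based on $m$ order statistics is $S_m/m$, where $S_m=\sum_{j\le m}j(\ell_{j-1}-\ell_j)$. For $m<m'$,
$$(S_{m'}-S_m)/m'\le\ell_m-\ell_{m'}\le(S_{m'}-S_m)/m.$$
We know that $S_{\lfloor kx\rfloor}/k\to\gamma(t)x$ uniformly in $t$. Subdividing $[x,x']$ finely and using monotonicity, we get
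$$\ell_{\lfloor kx\rfloor}-\ell_{\lfloor kx'\rfloor}\xrightarrow{P}\gamma(t)\log(x'/x),\tag{3.3}$$
uniformly in $t$ and locally uniformly in $x,x'>0$.

By Lemmas 3.3 and 3.5 it suffices to prove (H) for $(2n,2k)$. From now on $B_t$ refers to a sample of size $2n$. Suppose that (H) fails, for some $x$ and $\varepsilon$, and put $m=\lfloor2kx\rfloor$. Along a subsequence, with probability bounded away from zero, there is a set $T_0\subset\mathbb T$ of $\lceil e^{ck}\rceil$ points whose sets $B_t(m)$ are $\varepsilon k$-separated. We may take $c<x/32$, choose $T_0$ as a function of the data, and work on this event.

Obtain signs $\sigma_i'$ with sum zero from $\sigma_1,\dots,\sigma_{2n}$ by reversing a uniformly chosen set of majority signs. The two halves determined by $\sigma'$ are i.i.d. samples of size $n$, so both satisfy (3.3).

W.h.p. at most $n^{2/3}$ signs are reversed. Given this, the probability of $j$ or more reversals in a fixed set of $2m$ indices is at most $4^mn^{-j/3}$. A union bound shows that the number of reversals in $B_t(2m)$ is $o_P(k)$, uniformly on $T_0$.

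Let $b_\pm$ and $b'_\pm$ be the numbers of indices of $B_t(m)$ and $B_t(2m)$ in the two halves. Hoeffding's inequality gives $P\{|\sum_{B_t(m)}\sigma_i|>m/4\}\le2e^{-m/32}$. So w.h.p. all four numbers lie in $[m/4,2m]$ for all $t\in T_0$.

Each pooled order statistic lies between two consecutive order statistics of either half. Applying (3.3) to each half therefore gives
$$\log\xi_{2n-m,2n}(t)-\log\xi_{2n-2m,2n}(t)=\gamma(t)\log(b'_\pm/b_\pm)+o_P(1)$$
for both signs, uniformly on $T_0$. Thus $b'_+/b_+-b'_-/b_-\to0$. Since $b'_++b'_-=2(b_++b_-)$, both ratios tend to 2.

Put $f_t=I_{B_t(2m)}-2I_{B_t(m)}$. Uniformly on $T_0$,
$$\sum_i\sigma_if_t(i)=(b'_+-2b_+)-(b'_--2b_-)+o_P(k)=o_P(k).$$
But $f_t$ takes values in $\{-1,0,1\}$ and equals $-1$ exactly on $B_t(m)$. The $f_t$, $t\in T_0$, are therefore $\varepsilon k$-separated, which contradicts Lemma 3.4. □

**Lemma 3.7.** *Let $Y_i$ be i.i.d. with $P\{Y_1>x\}\le C_0/x$, and put*
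$$S(W,L)=\frac1k\sum_{i\le2n}W(Y_i/s)I\{Y_i>Ls\}.$$
*For every $\varepsilon>0$ there are $L,c,C>0$ such that, for large $n$,*
$$P\{S(W,L)>\varepsilon\}\le\begin{cases}e^{-ck},&W(x)=\log x,\\ e^{-c\sqrt k},&W(x)=\log^2x,\\ Ck^{-p},&W(x)=x^\delta,\ p\ge1,\ 0<\delta<1/(2p).\end{cases}$$

*Proof.* For nondecreasing $h\ge0$, integration by parts gives
$$Eh(Y_1/s)I\{Y_1>Ls\}\le\frac{C_0}s\int_L^\infty h(x)x^{-2}dx.$$
Let $y_i=\log(Y_i/s)I\{Y_i>Ls\}$. Then $Ee^{y_i/2}\le1+2C_0L^{-1/2}/s$. The first probability is thus at most $\exp(4C_0kL^{-1/2}-\varepsilon k/2)$.

For the second, $P\{\max_iy_i>\sqrt k\}\le2C_0ke^{-\sqrt k}$. With $\mu=1/(2\sqrt k)$ and $0\le y\le\sqrt k$ we have $e^{\mu y^2}\le1+\mu y^2e^{y/2}$. Markov's inequality gives
$$P\Big\{\sum_iy_i^2I\{y_i\le\sqrt k\}>\varepsilon k\Big\}\le\exp\Big\{\mu k\Big(2C_0\int_L^\infty x^{-3/2}\log^2x\,dx-\varepsilon\Big)\Big\}.$$
In both cases take $L$ large.

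For the third, $ES(W,L)\le\varepsilon/2$ for large $L$. The moments of orders 2 and $2p$ of each summand are $O(1/s)$. By Rosenthal's inequality the centered sum has $2p$th absolute moment $O(k^p)$, and the bound follows. □

The last lemma concerns the Gaussian case. Write $\mathbf G(t)=(G_1(t),\dots,G_n(t))$. Fix a minimal cover by $d$-balls of radius $r$, and let $\pi t$ be a center within distance $r$ of $t$.

**Lemma 3.8.** *If $F:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz for the Euclidean norm, then with probability at least $1-2/k$,*
$$\sup_t|F(\mathbf G(t))-F(\mathbf G(\pi t))|\le C\ell\big\{w(r)+r\sqrt{\log\mathcal N(r)+\log k}\big\},$$
*where $C$ is universal.*

*Proof.* We use an argument of Schechtman (2006). Because the variances equal one, $a=\{\mathbf G(t)+\mathbf G(t')\}/2$ and $b=\{\mathbf G(t)-\mathbf G(t')\}/2$ are independent. Given $a$, the difference $F(a+b)-F(a-b)$ is an odd, $\ell d(t,t')$-Lipschitz function of a standard normal vector. By Gaussian concentration, $F(\mathbf G(t))$ has sub-Gaussian increments for the distance $\ell d$.

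The generic chaining bound and the majorizing measure theorem [Vershynin (2018), Theorems 8.5.5 and 8.6.1] now apply on each ball. They bound the oscillation by $C\ell\{w(r)+rz\}$ with probability at least $1-2e^{-z^2}$. Take $z^2=\log\mathcal N(r)+\log k$ and sum over the balls. □

**Proof of Theorem 2.1.** Part (i) is Lemmas 3.1 and 3.5. Parts (ii) and (iii) then follow from Lemma 3.2, with Lemma 3.6 for the converse in (ii). Finally $\Lambda_n(1,L)=\sup_tN_t(1/L)/k$, which tends to $1/L$ under (Q). □

**Proof of Corollary 2.2.** If $\theta$ is bounded, Lemma 3.7 with $Y_i=\|\zeta_i\|_\infty$ gives (E$_{W_\gamma}$). This proves sufficiency.

For the converse, Theorem 2.1 gives (H) and (E$_{\log}$) for every intermediate $k$. Suppose that $\theta_j:=\theta(v_j)\to\infty$. Put $n_j=\lceil v_j/\sqrt{\theta_j}\rceil\ge\sqrt{\theta_j}$ and $k(n_j)=\lceil\log\theta_j\rceil$. After passing to a subsequence, extend this to an intermediate sequence.

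Since $n_jP\{\|\zeta_1\|_\infty>v_j\}\to\infty$, w.h.p. some $X_i(t)$ exceeds $k\sqrt{\theta_j}/2$. Its logarithm exceeds $k/3$, which contradicts (E$_{\log}$). □

**Proof of Theorem 2.3.** Put $n_j=2^j$, $k_j=k(n_j)$ and $s_j=n_j/k_j$. For $n_j\le n\le2n_j$ the ratios $k/k_j$ and $s/s_j$ stay in a compact subset of $(0,\infty)$. For a nondecreasing sequence $b_j$,
$$\sum_je^{-cb_j}<\infty\text{ for all }c>0\iff b_j/\log j\to\infty.\tag{3.4}$$

(i) Assume (H) and $k/\log\log n\to\infty$. Apply Lemma 3.3 at $(n_j,k_j)$ and the Borel–Cantelli lemma. Almost surely $\max_{m\le2n_j}Z_m=o(k_j)$ for all rational $y$, and by monotonicity this is locally uniform in $y$. Since $s/s_j$ stays in a compact set, (Q) holds a.s.

Conversely, almost sure convergence implies (H) by Theorem 2.1. Put
$$D_j=\#\{n_j<i\le2n_j:\zeta_i(0)>s_j\}.$$
Property (Q) at $n_j$ and $2n_j$ gives $D_j/k_j\to1$ a.s. The $D_j$ are independent and binomial with means $k_j$. Stirling's formula gives $P\{D_j>(1+\varepsilon)k_j\}\ge e^{-\varepsilon^2k_j}$ for large $j$. These probabilities must be summable for every $\varepsilon>0$, and (3.4) yields $k/\log\log n\to\infty$.

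(ii) Under each of the stated growth conditions, (Q) holds a.s. by (i). This already settles the case $\max\gamma<0$.

For $n_j\le n\le2n_j$ we have $\Lambda_n(W,L)\le CS_j(W,L/C)$, where $S_j$ is the sum of Lemma 3.7 at $(n_j,k_j)$ with $Y_i=\|\zeta_i\|_\infty$. The three bounds of that lemma are summable in $j$ when, respectively,
$$k_j/\log j\to\infty,\qquad \sqrt{k_j}/\log j\to\infty,\qquad k_j\ge cj^\beta\ \text{ and }\ p>1/\beta.$$
So the relevant condition (E$_W$) holds a.s., and Lemma 3.2 gives all the sufficiency statements.

For necessity when $\min\gamma>0$, Lemma 3.2 gives (E$_{\log^2}$) a.s. Hence $\max_{i\le n}\log^+X_i(0)=o(\sqrt k)$ a.s. For every $\varepsilon>0$, the independent events
$$\Big\{\max_{n_{j-1}<i\le n_j}\zeta_i(0)>s_je^{\varepsilon\sqrt{k_j}}\Big\}$$
therefore occur finitely often. For large $j$ their probabilities are at least $e^{-\varepsilon\sqrt{k_j}}$. By (3.4), $k/(\log\log n)^2\to\infty$.

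(iii) De Haan and Lin (2003) proved (2.4) in probability for every intermediate sequence, so (H) holds by Theorem 2.1(i). Proposition 1.1 shows that $\theta$ is bounded.

For $n_j\le n<2n_j$ put $\mu_n=(s_j/n)\sum_{i\le n}\delta_{\zeta_i/s_j}$. For a test function $\varphi$, the mean of $\int\varphi\,d\mu_n$ tends to $\int\varphi\,d\nu$. The variables $\varphi(\zeta_i/s_j)$ are bounded and have variance $O(1/s_j)$. The inequalities of Bernstein and Etemadi bound the probability of a fixed deviation anywhere in the $j$th block by $e^{-ck_j}$. Countably many test functions determine the convergence, so $\mu_n\to\nu$ a.s.

For $\bar\nu_n=k^{-1}\sum_i\delta_{X_i}$ we have
$$\int\varphi\,d\bar\nu_n=\frac s{s_j}\int\varphi(s_jf/s)\,\mu_n(df).$$
Passing to subsequences on which $s_j/s$ converges, and using the homogeneity of $\nu$, we get $\bar\nu_n\to\nu$ a.s.

Next, $\hat X_i^{(l)}(t)=h^{(l)}_{n,t}(X_i(t))$, where
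$$h^{(1)}_{n,t}(x)=\Big\{1+\hat\gamma(t)\frac{U_t(sx)-\hat U(t)}{\hat a(t)}\Big\}_+^{1/\hat\gamma(t)},\qquad h^{(2)}_{n,t}(x)=\frac k{N_t(1/x)}.$$
Both functions are nonnegative and nondecreasing. Almost surely they tend to $x$, uniformly in $t$ and locally uniformly in $x>0$. For $l=1$ this follows from (M) and (2.3)–(2.5), and for $l=2$ from (Q). By monotonicity the convergence is uniform for $x\le b$, for any $b$.

Let $\varphi$ vanish on $\{\|f\|_\infty\le c\}$, and compare $\varphi(\hat X_i^{(l)})$ with $\varphi(X_i)$. Both eventually vanish for all $i$ with $\|X_i\|_\infty\le c/2$. They differ uniformly by $o(1)$ for the $O(k)$ indices with $c/2<\|X_i\|_\infty\le b$. At most $k\{C/b+o(1)\}$ indices remain. Letting $b\to\infty$ gives $\hat\nu^{(l)}\to\nu$ a.s. □

**Proof of Theorem 2.4.** By Lemmas 3.1, 3.2 and 3.6 it is enough to prove the following, all in probability.

- (a) $\Gamma_n=o(k)$ implies (Q) and (E$_{\log}$).
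- (b) $K_n=o(\sqrt k)$ implies (Q) and (E$_{\log^2}$).
- (c) $K_n=O(\log k)$ implies (E$_{x^\delta}$) for some $\delta>0$.
- (d) (Q) implies $\Gamma_n=o(k)$.
- (e) (E$_{\log^2}$) implies $K_n=o(\sqrt k)$.

*Sufficiency.* By Borell's inequality, w.h.p. $G_i(t)\le2\lambda$ for all $i\le n$ and all $t$. On this event $\log X_i(t)=y(G_i(t))$, where $y(g)=-\log\{s\bar\Phi(g\wedge2\lambda)\}$. The normal hazard rate is at most $1+g_+$, so $y$ is $3\lambda$-Lipschitz.

For an $\ell$-Lipschitz function $\psi\ge0$ put
$$\Psi(t)=\Big\{\frac1k\sum_i\psi(\log X_i(t))^2\Big\}^{1/2}.$$
Lemma 3.8 shows that w.h.p.
$$\sup_t|\Psi(t)-\Psi(\pi t)|\le\frac{C\ell D}{\sqrt k},\qquad D:=\lambda\big\{w(r)+r\sqrt{\log\mathcal N(r)+\log k}\big\}.\tag{3.5}$$
In (a) take $r=1/\lambda$, so that $D=o(\sqrt k)$ and $\log\mathcal N(r)=o(k)$. In (b) and (c) take an $r$ that attains $K_n$ within 1. Then both $D$ and $\log\mathcal N(r)$ are at most $K_n+1+\log k$. In all cases $D=o(\sqrt k)$.

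First let $\psi$ be bounded and zero on a left half-line. At a fixed center, Bernstein's inequality shows that $\Psi^2$ is within $\varepsilon$ of $\int_0^\infty\psi(\log x)^2x^{-2}dx$, except with probability $e^{-ck}$. A union bound over the centers and (3.5) make this convergence uniform in $t$. Approximating indicators of half-lines from above and below by functions $\psi^2$ gives (Q).

Next let $W=\log$ or $\log^2$, and $L\ge e^2$. Set $\psi(z)=W(e^z)^{1/2}$ for $z\ge\log L$ and $\psi(z)=0$ for $z\le\log L-1$, and interpolate linearly. Then $\psi$ is Lipschitz, $\Lambda_n(W,L)\le\sup_t\Psi(t)^2$, and
$$\psi(\log x)^2\le4W(x)I\{x>L/e\}.$$
For $L$ large, Lemma 3.7 gives $\Psi^2\le\varepsilon$ at a fixed center, except with probability $e^{-ck}$ or $e^{-c\sqrt k}$, respectively. The union bound and (3.5) complete the proofs of (a) and (b).

In (c), apply Lemma 3.8 to $F(g)=\max_iy(g_i)$, together with a union bound at the centers. We find a constant $A$ such that $\mathcal N(r)\le k^A$ and, w.h.p., $\max_i\sup_t\log X_i(t)\le A\log k$. Take $p=A+1$ and $\delta<1/(2p)$. Repeat the last construction with
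$$\psi(z)=\exp\{\delta(z\wedge A\log k)/2\},\qquad z\ge\log L.$$
Now $\ell=O(k^{A\delta/2})$ and $D=O(\log k)$, so the bound in (3.5) tends to zero. The third bound of Lemma 3.7 controls all the centers, because $\mathcal N(r)k^{-p}\to0$. This proves (c).

*Necessity.* We use $\bar\Phi(v+h)\le\bar\Phi(v)e^{-vh}$ for $v,h>0$, and $\bar\Phi(v+h/v)\sim e^{-h}\bar\Phi(v)$ for fixed real $h$ as $v\to\infty$. Since $G(t)+G(t')$ has variance $4-d^2$, where $d=d(t,t')$,
$$P\{G(t)>v,\ G(t')>v\}\le\bar\Phi(v+vd^2/8)\le\bar\Phi(v)e^{-v^2d^2/8}.\tag{3.6}$$

For small $r$, choose $t_0$ and a finite subset $T_0$ of the ball of radius $r$ about $t_0$ with $E\max_{T_0}G\ge\frac34w(r)$. On $T_0$ write
$$G(t)=\rho(t)G(t_0)+R(t).$$
Here $R$ is independent of $G(t_0)$, $\operatorname{Var}R(t)\le r^2$ and $0\le1-\rho(t)\le r^2/2$. Thus $E\max_{T_0}R\ge\frac34w(r)-r^2$, and Gaussian concentration gives
$$\max_{T_0}R\ge\tfrac34w(r)-O_P(r).\tag{3.7}$$

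If the conclusion of (d) or (e) fails, then (2.6) gives $k=o(\log n)$ along the offending subsequence. Along it, the level $u$ defined by $\bar\Phi(u)=1/s$ satisfies $u\le\lambda$ and $u\sim\lambda$.

*Proof of* (d). Assume (Q), suppose that $\Gamma_n\ge2ck$ along a subsequence, and put $r=1/\lambda$. We may assume that one of the following two cases holds throughout.

Suppose first that $\log\mathcal N(r)\ge ck$. With $c'=\min(c,1/200)$, choose $\lceil e^{c'k}\rceil$ points of $\mathbb T$ at mutual distances greater than $r$. For any two of them, (3.6) gives $P\{G(t)>u\ge G(t')\}\ge1/(10s)$ for large $n$. By Chernoff's bound, their sets of exceedances of $u$ differ in more than $k/20$ elements, except with probability $e^{-k/80}$. So w.h.p. this holds for all pairs. Under (Q) these sets are uniformly within $o_P(k)$ elements of the $B_t(k)$. Hence (H) fails, contrary to Lemma 3.5.

Suppose next that $\lambda w(r)\ge\sqrt{ck}$. Let $I=\{i\le n:G_i(t_0)>u-2/u\}$, so that $|I|/k\to e^2$ in probability. Let $\bar R$ be the average of the residuals $R_i$ over $i\in I$, and let $R'$ be an independent copy of $R$. For $t\in T_0$ define
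$$G_i'(t)=G_i(t)+|I|^{-1/2}R'(t)-\bar R(t)\quad(i\in I),\qquad G_i'(t)=G_i(t)\quad(i\notin I).$$
The mean of i.i.d. Gaussian vectors is independent of the deviations from it. Conditioning on the $G_i(t_0)$, we see that $(G_i')$ and $(G_i)$ have the same law on $T_0$.

Let $\tau$ maximize $R'$ over $T_0$. It is independent of the original sample, so $\bar R(\tau)=O_P(r/\sqrt k)$. By (3.7), w.h.p. the shift $|I|^{-1/2}R'(\tau)-\bar R(\tau)$ is at least $\kappa/u$, where $\kappa=\min(1,\sqrt c)/7$. Then
$$\#\{i:G_i'(\tau)>u\}\ge\#\{i:G_i(\tau)>u\}+\#\{i\in I:u-\kappa/u<G_i(\tau)\le u\}.$$
Given $\tau$, both counts on the right are binomial, and the first has mean $k$. Given $G(\tau)=g\in(u-\kappa/u,u]$, the conditional median of $G(t_0)$ is
$$\rho(\tau)g\ge g-\frac1{2u}>u-\frac2u.$$
So the second count has mean at least $k\{e^\kappa-1-o(1)\}/2$. It follows that $\sup_tN_t(1)\ge(1+\kappa/3)k$ w.h.p., which contradicts (Q).

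*Proof of* (e). Condition (E$_{\log^2}$) implies
$$\max_i\sup_t\log^+X_i(t)=o_P(\sqrt k).\tag{3.8}$$
Suppose that $K_n\ge5K$ along a subsequence, where $K=c\sqrt k$. Then $K=o(\lambda)$ by (2.6). With $r=\sqrt K/\lambda$, either $\log\mathcal N(r)\ge2K$ or $\lambda w(r)\ge2K$.

In the first case choose $m=\lceil e^{K/10}\rceil$ points at mutual distances greater than $r$. Define $v$ by $\bar\Phi(v)=1/(n\sqrt m)$. Then $v\sim\lambda$ and $me^{-v^2r^2/8}\to0$. By (3.6) and Bonferroni's inequality, $G$ exceeds $v$ at one of these points with probability at least $\sqrt m/(2n)$. So w.h.p. some $G_i$ does, and then $\log X_i(t)\ge\log(k\sqrt m)\ge K/20$.

In the second case let $i$ maximize $G_i(t_0)$. W.h.p. $u\le G_i(t_0)\le\lambda$, and $R_i$ has the law of $R$. By (3.7),
$$\max_{T_0}G_i\ge u-\frac{\lambda r^2}2+\frac{3K}{2\lambda}-O_P(r)=u+\frac K\lambda\{1-o_P(1)\}.$$
Hence $\sup_t\log X_i(t)\ge K/2$ w.h.p.

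Both cases contradict (3.8), and the proof is complete. □
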